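\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathrm D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Solutions of Conic Optimization with Least Constraint Violation by Fischer-Burmeister Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the constraints of an optimization problem may be inconsistent, one can minimize the objective over the points that violate them least. For nonlinear programs with inconsistent convex constraints, Dai and Zhang showed that Fischer-Burmeister smoothing has L-stationary limits, provided the multipliers stay bounded or a definiteness condition holds. We strengthen this theorem by changing one equation of the smoothing system. The results cover nonlinear constraints over any symmetric cone, consistent or not, and need no constraint qualification. Firstly, every cluster point is B-stationary, and it is a global solution if the objective is convex. Secondly, for convex analytic data the whole sequence converges to the least-norm solution whenever a solution exists, even if the duality gap is infinite. We determine how the objective weight and the regularization must be coupled for this to hold. Finally, full Newton steps on the Fischer-Burmeister equations find a $\delta$-solution in $O((\sqrt r+MR)\ln(L/\delta))$ iterations from an explicit starting point. Here $r$ is the rank of the cone, $R$ bounds a solution, $L$ bounds the data, and $M$ is a quasi-self-concordance constant which vanishes for quadratic data.

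\vskip 12pt\noindent\textbf{Key words}: least constraint violation, symmetric cone, smoothing function, least-norm solution, iteration complexity.
\end{abstract}

\section{Introduction}

Most convergence results in constrained optimization require a feasible point, and usually a Lagrange multiplier too. Algorithms with infeasibility detection, such as that of Byrd, Curtis and Nocedal \cite{BCN}, can do without a feasible point. On an infeasible problem, however, they only promise a stationary point of a measure of violation. Dai and Zhang \cite{DZ} proposed a model in which the objective keeps its role. Consider
\begin{equation}\label{P}
\min\ f(x)\quad{\rm s.t.}\quad g(x)\in K,
\end{equation}
where $f:\R^n\to\R$, $g:\R^n\to\Y$, and $K$ is a closed convex cone in a Euclidean space $\Y$.

\begin{definition}
Let $\theta(x)=\frac12\dist(g(x),K)^2$, $\theta^*=\inf\theta$ and $S={\rm Argmin}\,\theta$. The problem with least constraint violation is
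\begin{equation}\label{LV}
\min\ f(x)\quad{\rm s.t.}\quad x\in S.
\end{equation}
We denote its optimal value by $f^*$ and its solution set by $X^*$.
\end{definition}

For nonlinear programs with convex constraints, Dai and Zhang describe $S$ by a complementarity system and smooth that system with the Fischer-Burmeister function $\psi_\eps$. This gives the problem
\begin{equation}\label{Peps}
\min\ f(x)\quad{\rm s.t.}\quad \D g(x)^*y=0,\quad g(x)+y-z=0,\quad\psi_\eps(y,z)=0.
\end{equation}
Their main result \cite[Theorems 4.2 and 4.3]{DZ} concerns cluster points of stationary points of (\ref{Peps}) as $\eps\searrow0$. Such a point satisfies a condition called L-stationarity if the multipliers cluster with it, or if a certain matrix is negative definite. They ask for one algorithm that handles both feasible and infeasible problems, and for an extension to other cones, in particular to nonlinear semidefinite programs.

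The strongest results on (\ref{LV}) known to us concern the augmented Lagrangian method. Chiche and Gilbert \cite{CG} treated convex quadratic programs, and Dai and Zhang \cite{DZ2} treated general convex problems. Andrews, Carpentier and Taylor \cite{ACT} removed the constraint qualification, allowed inexact steps and obtained rates. Prioritized constraints are studied in \cite{YYY}, and an SQP-type method for possibly infeasible semidefinite programs in \cite{FC}. The rates in \cite{ACT} count outer iterations, each of which is a nonlinear minimization. Moreover, the objective values approach the dual value of the shifted problem, which equals $f^*$ only when there is no duality gap. Infeasible interior-point methods have a similar limitation \cite{TLMO}.

Fischer-Burmeister smoothing on the semidefinite cone goes back to Chen and Tseng \cite{CT}. A polynomial iteration bound for a smoothing Newton method on symmetric cones was obtained recently by Dai, Diao, Liu and Zhang \cite{DDLZ}. Their bound is for the Chen-Harker-Kanzow-Smale function, linear data, and problems satisfying the primal and dual Slater conditions.

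A small example shows why (\ref{Peps}) has to be changed. Take
\begin{equation}\label{ex}
\begin{array}{rl}
\min&(x_1-2)^2+x_2^2\\
{\rm s.t.}&1+x_1\ge0,\quad1-x_1\ge0,\quad x_2-1\ge0,\quad-x_2-1\ge0.
\end{array}
\end{equation}
Here $S=[-1,1]\times\{0\}$, $X^*=\{(1,0)\}$ and $f^*=1$. The last two equations of (\ref{Peps}) give $y_i=\phi_\eps(g_i(x))$, where
\begin{equation}\label{phi}
\phi_\eps(t)=\frac{\sqrt{t^2+4\eps^2}-t}{2}=\frac{2\eps^2}{\sqrt{t^2+4\eps^2}+t}
\end{equation}
is strictly decreasing. The first equation becomes $\phi_\eps(1+x_1)=\phi_\eps(1-x_1)$ and $\phi_\eps(x_2-1)=\phi_\eps(-x_2-1)$. Thus $x=0$ is the only feasible choice in (\ref{Peps}), and the optimal value is $4$ for every $\eps>0$. In particular, the convergence of feasible sets and optimal values stated in \cite[Corollary 4.1 and Theorem 4.1]{DZ} needs further hypotheses.

We therefore move the objective into the first equation and study the square system
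\begin{equation}\label{sys}
\D g(x)^*y=\tau(\nabla f(x)+\sigma x),\qquad g(x)+y-z=0,\qquad\psi_\eps(y,z)=0.
\end{equation}
Selecting a minimizer through vanishing weights is the classical idea of Tikhonov and viscosity regularization \cite{Att,Cab}. Regularized central paths for linear and semidefinite programs appear in \cite{ZL,Lin}. Our contribution is the analysis of (\ref{sys}) without feasibility, multipliers or strong duality, including the cost of solving it. This answers both questions of \cite{DZ} for convex constraints over symmetric cones.

Section 2 establishes the solvability of (\ref{sys}) and a basic inequality. Section 3 shows that cluster points are B-stationary (Theorem \ref{th:outer}) and that, for convex analytic data, the whole sequence converges to the least-norm solution (Theorem \ref{th:whole}). Section 4 gives a Newton method for (\ref{sys}) and bounds the total number of linear systems needed to solve (\ref{LV}) (Theorems \ref{th:weak} and \ref{th:strong}). Section 5 discusses the scope of the results.

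\section{Smoothing the Conic Problem with Least Constraint Violation}

From now on $\Y$ is a Euclidean Jordan algebra of rank $r$, with product $\circ$, unit $e$ and inner product $\ip ab={\rm tr}(a\circ b)$, and $K$ is its cone of squares; see \cite{FK}. This covers products of nonnegative orthants, second-order cones and semidefinite cones. The cone $K$ is self-dual and $\|e\|^2=r$. We write $a\succeq b$ for $a-b\in K$, and $a\succ0$ for $a\in{\rm int}\,K$.

We always assume that $f$ and $g$ are continuously differentiable and that the constraint is graph-convex, as in \cite{DZ}. This means that $\{(x,s):g(x)+s\in K\}$ is convex, or equivalently that $\ip v{g(\cdot)}$ is concave for all $v\in K$. Then $\theta$ is convex. An affine equality can be written as two inequalities without changing $\theta$, so the nonlinear programs of \cite{DZ} correspond to $K=\R^r_+$.

Let $\mathcal D=\{s:g(x)+s\in K\mbox{ for some }x\}$ be the convex set of feasible shifts, and let $\bar y$ be the least-norm element of its closure. Then
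\[
\theta^*=\tfrac12\|\bar y\|^2,\qquad S=\{x:g(x)+\bar y\in K\},
\]
and $\Pi_K(g(x))-g(x)=\bar y$ for every $x\in S$.

For $\eps>0$ put $\psi_\eps(y,z)=y+z-(y^2+z^2+2\eps^2e)^{1/2}$. For $\tau>0$, $\rho\ge0$ and $w=(x,y,z)$, define
\begin{equation}\label{F}
F_{\eps,\tau,\rho}(w)=
\begin{bmatrix}F_1(w)\\F_2(w)\\F_3(w)\end{bmatrix}=
\begin{bmatrix}\tau\nabla f(x)+\rho x-\D g(x)^*y\\ g(x)+y-z\\ \psi_\eps(y,z)\end{bmatrix}.
\end{equation}
System (\ref{sys}) is $F_{\eps,\tau,\rho}(w)=0$ with $\rho=\tau\sigma$. The next lemma is standard.

\begin{lemma}\label{lem:zero}
One has $\psi_\eps(y,z)=0$ if and only if $z\succ0$ and $y=\eps^2z^{-1}$. In that case $\ip yz=r\eps^2$.
\end{lemma}
\begin{proof}
If $\psi_\eps(y,z)=0$, then $y+z\succ0$, and squaring gives $y\circ z=\eps^2e$. With $d=z-y$ we get $y+z=(d^2+4\eps^2e)^{1/2}$. Hence $y=\phi_\eps(d)$ and $z=\phi_\eps(-d)$ in the spectral calculus. The claim follows since $\phi_\eps>0$ and $\phi_\eps(t)\phi_\eps(-t)=\eps^2$. The converse follows by squaring $y+z\succ0$.
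\end{proof}

Solvability comes from the Moreau envelope of the barrier, which is also used in \cite{DDLZ}.

\begin{proposition}\label{prop:exist}
Let $\eps,\tau,\rho>0$. If $f$ is convex, then $F_{\eps,\tau,\rho}$ has exactly one zero. If $f$ is bounded below, it has at least one.
\end{proposition}
\begin{proof}
The envelope $\varphi(s)=\min_{z\succ0}\{\frac12\|z-s\|^2-\eps^2\ln\det z\}$ is finite, convex and continuously differentiable. The minimizing $z$ is characterized by $z-s=\eps^2z^{-1}$, and $\nabla\varphi(s)=s-z\in-K$. So $\varphi$ is nonincreasing for the order $\preceq$, and $\varphi(g(\cdot))$ is convex. By Lemma \ref{lem:zero}, the equations $F_2=F_3=0$ determine $(y,z)$ from $x$, with $y=-\nabla\varphi(g(x))$. Then $F_1=0$ says that $x$ is a critical point of
\[
\tau f(x)+\tfrac\rho2\|x\|^2+\varphi(g(x)).
\]
This function is strongly convex in the first case and coercive in the second.
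\end{proof}

\begin{proposition}\label{prop:basic}
Let $F_{\eps,\tau,\rho}(x,y,z)=0$. For every $(u,s)$ with $g(u)+s\in K$,
\begin{equation}\label{basic}
\ip{\tau\nabla f(x)+\rho x}{x-u}+\ip y{y-s}\le r\eps^2.
\end{equation}
\end{proposition}
\begin{proof}
Since $y\in K$, the function $\ip y{g(\cdot)}$ is concave and $\ip y{g(u)+s}\ge0$. Therefore
\[
\ip{\tau\nabla f(x)+\rho x}{x-u}=\ip y{\D g(x)(x-u)}\le\ip y{g(x)-g(u)}\le\ip y{z-y+s}.
\]
Now use $\ip yz=r\eps^2$.
\end{proof}

\begin{corollary}\label{cor:Gamma}
Let $f$ be convex, let $\eps,\tau,\sigma>0$, and let $(x,y,z)$ solve (\ref{sys}). Let $p$ be the minimizer of
\[
\Gamma(u)=f(u)+\frac\sigma2\|u\|^2+\frac{\theta(u)-\theta^*}{\tau}.
\]
Then
\begin{equation}\label{Gam}
\Gamma(x)+\frac\sigma2\|x-u\|^2\le\Gamma(u)+\frac{r\eps^2}{\tau}\quad\mbox{for all }u\in\R^n,
\end{equation}
and
\begin{equation}\label{xp}
\|x-p\|\le\eps\sqrt{r/(\tau\sigma)}.
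\end{equation}
\end{corollary}
\begin{proof}
Take $s=\Pi_K(g(u))-g(u)$ in (\ref{basic}). Then $\ip y{y-s}\ge\frac12\|y\|^2-\frac12\|s\|^2\ge\theta(x)-\theta(u)$. Dividing by $\tau$ and using the strong convexity of $f+\frac\sigma2\|\cdot\|^2$ gives (\ref{Gam}). For (\ref{xp}), take $u=p$ and use $\Gamma(x)\ge\Gamma(p)+\frac\sigma2\|x-p\|^2$.
\end{proof}

\section{Convergence to Solutions with Least Constraint Violation}

In this section $(x^k,y^k,z^k)$ solves (\ref{sys}) with parameters $\eps_k>0$, $\tau_k>0$ and $\sigma_k\ge0$, all tending to zero.

\begin{definition}
A point $x^*\in S$ is B-stationary for Problem (\ref{LV}) if $\ip{\nabla f(x^*)}{u-x^*}\ge0$ for all $u\in S$.
\end{definition}

Since $S$ is convex, every local minimizer is B-stationary. If $f$ is convex, the B-stationary points are exactly the global solutions.

\begin{theorem}\label{th:outer}{\bf (Outer limits)}
Suppose that $\eps_k^2/\tau_k\to0$. If $x^k\to x^*$ along a subsequence, then $y^k\to\bar y$ along that subsequence and $x^*$ is B-stationary. In particular, $x^*\in X^*$ if $f$ is convex. Conversely, if $\eps_k^2/\tau_k\not\to0$, then for Problem (\ref{ex}) some cluster point is not B-stationary.
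\end{theorem}
\begin{proof}
We work along the subsequence. For each $s\in\mathcal D$, inequality (\ref{basic}) gives $\|y^k\|^2-\|s\|^2\le2\ip{y^k}{y^k-s}\le o(1)$. Hence $\limsup\|y^k\|\le\|\bar y\|$. Since $y^k\in\mathcal D$, it follows that $y^k\to\bar y$. Thus $g(x^*)+\bar y\in K$, that is, $x^*\in S$.

Now take $u\in S$ and $s=\bar y$ in (\ref{basic}). Since $\|y^k\|\ge\|\bar y\|$, we have $\ip{y^k}{y^k-\bar y}\ge0$, and so
\[
\ip{\nabla f(x^k)+\sigma_kx^k}{x^k-u}\le r\eps_k^2/\tau_k.
\]
Passing to the limit proves B-stationarity.

For Problem (\ref{ex}), system (\ref{sys}) gives $x_2^k=0$ and
\[
\phi_{\eps_k}(1-x_1^k)-\phi_{\eps_k}(1+x_1^k)=\tau_k\big(4-(2+\sigma_k)x_1^k\big).
\]
The left side has the sign of $x_1^k$, so $0<x_1^k<2$. If every cluster point is B-stationary, then $x_1^k\to1$. By (\ref{phi}), the left side divided by $\eps_k^2$ then tends to infinity. Hence $\eps_k^2/\tau_k\to0$.
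\end{proof}

\begin{remark}
Theorem \ref{th:outer} assumes neither bounded multipliers nor definiteness. For constraints $Ax=b$, $c(x)\ge0$, Theorem 4.3 of \cite{DZ} requires the matrix
\[
N=\sum_j\bar y_j\nabla^2c_j(x^*)-A^TA-\sum_{j:\,\bar y_j>0}\nabla c_j(x^*)\nabla c_j(x^*)^T
\]
to be negative definite. If $x^*$ and $x^*+h$ lie in $S$, then $Ah=0$, and each $c_j$ with $\bar y_j>0$ is constant on the segment between them. Thus $h^TNh=0$. So that assumption forces $S=\{x^*\}$, in which case the objective plays no role in (\ref{LV}).
\end{remark}

We next prove convergence without assuming that $\{x^k\}$ is bounded. We use two forms of the \L ojasiewicz inequality. Let $h_1,h_2\ge0$ be continuous, with $h_1^{-1}(0)\subset h_2^{-1}(0)$.
\begin{itemize}
\item[(L1)] If both are subanalytic on a compact subanalytic set, then $h_2\le Ch_1^\beta$ there, for some $C>0$ and $\beta\in(0,1]$ \cite[Theorem 6.4]{BM}.
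\item[(L2)] If both are semialgebraic on $\R^n$, then $h_2(x)\le C(1+\|x\|)^ah_1(x)^\beta$ for some $C,a,\beta>0$ \cite[Section 2.6]{BCR}.
\end{itemize}
The cone $K$ is semialgebraic. Hence $\theta$, $\dist(\cdot,S)$ and $\dist(\cdot,X^*)$ are subanalytic for real analytic data, and semialgebraic for polynomial data. When $f$ is convex and $X^*\ne\emptyset$, we write $x^\dagger$ for the least-norm point of $X^*$.

\begin{theorem}\label{th:whole}{\bf (Convergence of the whole sequence)}
Let $f$ be convex, $\sigma_k>0$ and $\eps_k^2/(\tau_k\sigma_k)\to0$.
\begin{itemize}
\item[(i)] If $X^*=\emptyset$, then $\|x^k\|\to\infty$. If $X^*$ is nonempty and bounded, then $\dist(x^k,X^*)\to0$.
\item[(ii)] Let $K=\R^r_+$, let $f,g$ be real analytic, and let $X^*\neq\emptyset$. Then $x^k\to x^\dagger$. If $\eps_k=\tau_k=\sigma_k^3$, then $\|x^k-x^\dagger\|=O(\sigma_k^\gamma)$ for some $\gamma>0$.
\item[(iii)] Let $K$ be any symmetric cone, let $f,g$ be real analytic, and let $X^*\ne\emptyset$. There are $C,\kappa,\gamma>0$, depending only on the problem, such that
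\begin{equation}\label{rate}
\|x^k-x^\dagger\|\le C\sigma_k^\gamma+\eps_k\sqrt{r/(\tau_k\sigma_k)}
\end{equation}
whenever $\sigma_k\le1/C$ and $\tau_k\le\sigma_k^\kappa$. In particular, $x^k\to x^\dagger$ if
\begin{equation}\label{couple}
\ln\tau_k/\ln\sigma_k\to\infty.
\end{equation}
\item[(iv)] Let $f,g$ be polynomial, let $S\neq\emptyset$, and let (\ref{couple}) hold. Then $f(x^k)\to f^*$, even if $f^*$ is not attained or equals $-\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
The first claim of (i) follows from Theorem \ref{th:outer}. Suppose that $X^*\ne\emptyset$, and let $\Gamma_k$ and $p^k$ be as in Corollary \ref{cor:Gamma}. By (\ref{xp}), it is enough to study $p^k$ in (i)--(iii).

Fix a closed ball $\mathcal B$ centered at $x^\dagger$, and let $q^k$ minimize $\Gamma_k$ over $\mathcal B$. We have $\Gamma_k(q^k)\le\Gamma_k(x^\dagger)\to f^*$, and $f$ is bounded on $\mathcal B$. So every cluster point of $\{q^k\}$ lies in $X^*$. By convexity, $q^k=p^k$ whenever $q^k\in{\rm int}\,\mathcal B$. Choosing $\mathcal B$ with $X^*\subset{\rm int}\,\mathcal B$ completes (i). In (ii) and (iii) we let $\mathcal B$ have radius one.

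(ii) Suppose that $q^k\to q\ne x^\dagger$ along a subsequence, and put $d=(x^\dagger-q)/2$. The segment $I=[q,x^\dagger]$ lies in $X^*$, so $f$ is constant on it. For each $i$, either $g_i(q+d)>0$ or $g_i$ is constant on $I$. Indeed, if $\bar y_i>0$, then $g_i=-\bar y_i$ on $S$. If $\bar y_i=0$, then $g_i$ is concave and nonnegative on $I$, so it vanishes on $I$ if it vanishes at the midpoint.

An analytic function that is constant on $I$ is constant on the line through $I$. A finite convex function that is constant on a line is constant on every parallel line \cite[Section 8]{Roc}. (This is the familiar faithful convexity of analytic convex functions.) Hence, for large $k$ in the subsequence,
\[
f(q^k+d)=f(q^k),\qquad\theta(q^k+d)\le\theta(q^k).
\]
Also $q^k+d\in\mathcal B$ and $\|q^k+d\|<\|q^k\|$ for large $k$, because $q+d\in{\rm int}\,\mathcal B$ and $\|x^\dagger\|<\|q\|$. This contradicts the minimality of $q^k$. Thus $q^k\to x^\dagger$, and so $p^k\to x^\dagger$.

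For the rate, let $p(t)$ minimize $\Gamma$ with $\sigma=t$ and $\tau=t^3$. It is the unique solution of
\[
t^3(\nabla f(x)+tx)+\sum_i\min\{g_i(x),0\}\nabla g_i(x)=0,
\]
and we have just shown that $p(t)\to x^\dagger$ as $t\searrow0$. With $p(0)=x^\dagger$, the graph of $p$ over a small interval $[0,t_0]$ is therefore compact and subanalytic. Apply (L1) to the functions $t$ and $\|x-x^\dagger\|$ on this graph.

(iii) We drop the index $k$, assume $\tau\le\sigma\le1$, and let $C$ denote constants that depend only on the problem. Strong convexity gives $\Gamma(q)+\frac\sigma2\|q-x^\dagger\|^2\le\Gamma(x^\dagger)$. Therefore
\begin{equation}\label{qineq}
f(q)-f^*+\frac{\theta(q)-\theta^*}{\tau}+\sigma\|q-x^\dagger\|^2\le\sigma\ip{x^\dagger}{x^\dagger-q}\le\sigma\|x^\dagger\|\dist(q,X^*),
\end{equation}
where the last step uses $\ip{x^\dagger}{x^\dagger-u}\le0$ for $u\in X^*$. It follows that $f(q)-f^*\le C\sigma$ and $\theta(q)-\theta^*\le C\tau$. Apply (L1) on $\mathcal B$ with $h_1=\theta-\theta^*$, and with $h_1=[f-f^*]_++\theta-\theta^*$. For a common $\beta\in(0,1]$ we obtain
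\[
\dist(q,S)\le C\tau^\beta,\qquad\dist(q,X^*)\le C\sigma^\beta.
\]
The projection of $q$ onto $S$ lies in $\mathcal B$, where $f$ is Lipschitz, so $f(q)-f^*\ge-C\tau^\beta$. Now (\ref{qineq}) gives
\[
\|q-x^\dagger\|^2\le C\sigma^\beta+C\tau^\beta/\sigma.
\]
Take $\kappa=1+1/\beta$ and $\gamma=\beta/2$. If $\tau\le\sigma^\kappa$, then $\|q-x^\dagger\|\le C\sigma^\gamma$. For small $\sigma$ this implies $q=p$, and (\ref{rate}) follows from (\ref{xp}).

(iv) For each $u\in S$, inequality (\ref{Gam}) gives $\Gamma_k(x^k)\le f(u)+o(1)$. Hence $\limsup f(x^k)\le f^*$. Since $f$ has an affine minorant, it also gives $\|x^k\|=O(1/\sigma_k)$ and $\theta(x^k)-\theta^*=O(\tau_k/\sigma_k)$. By (L2) and (\ref{couple}), $\dist(x^k,S)=O(\sigma_k^N)$ for every $N$. As $\nabla f$ is polynomial, $f(x^k)-f(\Pi_S(x^k))\to0$. Thus $\liminf f(x^k)\ge f^*$.
\end{proof}

Part (ii) requires no relation between $\tau_k$ and $\sigma_k$. For semidefinite constraints, in contrast, condition (\ref{couple}) is necessary for convergence on all solvable problems. The example uses a chain of squares, a device familiar from the study of error bounds \cite{Stu}.

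\begin{proposition}\label{prop:sharp}
Let $\sigma_k>0$ and $\eps_k^2/\tau_k\to0$, and suppose that (\ref{couple}) fails. Then there is a solvable linear semidefinite program for which $\liminf f(x^k)=-\infty$.
\end{proposition}
\begin{proof}
Along a subsequence, $\tau_k\ge\sigma_k^\kappa$ for some $\kappa\ge1$. Choose $N$ with $2^{N-3}>\kappa$ and consider, in the variables $x_0,\ldots,x_N$,
\begin{equation}\label{chain}
\min\ -x_1\quad{\rm s.t.}\quad
\begin{bmatrix}x_0&x_1\\x_1&x_2\end{bmatrix}\succeq0,\quad
\begin{bmatrix}1&x_i\\x_i&x_{i+1}\end{bmatrix}\succeq0\ \ (2\le i<N),\quad-x_N\ge0.
\end{equation}
The feasible points are those with $x_0\ge0$ and $x_1=\cdots=x_N=0$. So $x^\dagger=0$ and $f^*=0$. Fix $T>0$ and define $u^k$ by
\[
u_0^k=T^2\sigma_k^{-1/4},\qquad u_1^k=T,\qquad u_2^k=\sigma_k^{1/4},\qquad u_{i+1}^k=(u_i^k)^2\quad(2\le i<N).
\]
Only the last constraint is violated. Along the subsequence, $\theta(u^k)=\frac12\sigma_k^{2^{N-3}}=o(\tau_k)$ and $\sigma_k\|u^k\|^2\to0$. Hence (\ref{Gam}) gives $f(x^k)\le-T+o(1)$ there. Since $T$ is arbitrary, the claim follows.
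\end{proof}

\begin{remark}
The same test points show that every quadratic penalty function and every augmented Lagrangian of (\ref{chain}) is unbounded below. The duality gap is infinite, and the methods of \cite{DZ2,ACT} cannot take a first step. Under (\ref{couple}), Theorem \ref{th:whole} still gives $x^k\to x^\dagger$.
\end{remark}

\section{The Smoothing Fischer-Burmeister Newton Method}

We now compute the zeros of (\ref{F}). Throughout this section we make the following assumption.

\medskip\noindent{\bf Assumption 1} The function $f$ is convex, $f$ and $g$ are twice continuously differentiable, and there is $M\ge0$ such that, for all $x,x',h\in\R^n$,
\begin{align*}
\D^2f(x')[h,h]&\le\exp(M\|x'-x\|)\,\D^2f(x)[h,h],\\
-\D^2g(x')[h,h]&\preceq-\exp(M\|x'-x\|)\,\D^2g(x)[h,h].
\end{align*}

This is a conic form of quasi-self-concordance, which has been used to analyze Newton's method for scalar objectives \cite{Bach,Doi}. It holds with $M=0$ for linear and quadratic data, including convex quadratic matrix inequalities. It also allows terms $h_j(x)$ in $f$ and $-h_j(x)v_j$ in $g$, where $v_j\in K$ and $h_j$ is an exponential, logistic or log-sum-exp function of an affine map.

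We recall some facts from \cite[Chapters III and IV]{FK}. One has $\|u\circ v\|\le\|u\|\|v\|$ and $u\preceq\|u\|e$ for all $u,v$, and $\|u\|\le\ip eu$ for $u\in K$. A spectral decomposition $a=\sum_ia_ic_i\succ0$ gives the orthogonal Peirce decomposition $\Y=\bigoplus_{i\le j}\Y_{ij}$, where $\Y_{ii}=\R c_i$. With $\Y_{ji}=\Y_{ij}$,
\[
\Y_{ik}\circ\Y_{ik}\subset\Y_{ii}+\Y_{kk},\qquad\Y_{ik}\circ\Y_{kj}\subset\Y_{ij}\quad(i\ne j),
\]
and spaces with disjoint index sets have zero product. Multiplication by $a$ acts on $\Y_{ij}$ as the scalar $(a_i+a_j)/2$. Let $P_a$ be the quadratic representation of $a^{1/2}$. It acts on $\Y_{ij}$ as $\sqrt{a_ia_j}$, and it satisfies $P_aK=K$ and $P_ae=a$.

The norm $\|d\|_a=\|P_a^{-1}d\|$ is the local norm of the self-concordant function $-\ln\det$ at $a$. By \cite[Theorem 2.1.1]{NN},
\begin{equation}\label{dikin}
\|a'-a\|_a\le\tfrac14\quad\Longrightarrow\quad a'\succ0\ \mbox{ and }\ \|\cdot\|_{a'}\le\tfrac43\|\cdot\|_a.
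\end{equation}

The main step is to show that, after scaling, the Fischer-Burmeister function is nearly linear around each of its zeros. The constants depend neither on the zero nor on the cone. The bilinear estimate in the proof is in the spirit of Monteiro's analysis of symmetrized interior-point directions \cite{Mon}.

\begin{lemma}\label{lem:FB}
Let $a\succ0$, $P=P_a$ and
\[
\Phi(u,v)=(P+P^{-1})\,\psi_1\big(P(e+u),P^{-1}(e+v)\big).
\]
Then $\Phi(0,0)=0$, and $\|\D\Phi(u,v)-[\,I\ \ I\,]\|\le50s$ whenever $s=\|(u,v)\|\le1/100$.
\end{lemma}
\begin{proof}
The map $\Phi$ is smooth, and $\Phi(0,0)=0$ by Lemma \ref{lem:zero}. Let $T$ act on $\Y_{ij}$ as $(a_i+a_j)/(2\sqrt{a_ia_j})$, and define the bilinear map
\[
B(u,v)=T^{-1}(Pu\circ P^{-1}v).
\]
Then $Te=e$, $B(u,e)=u$ and $B(e,v)=v$. We first show that
\begin{equation}\label{bil}
\|B(u,v)\|\le4\|u\|\|v\|.
\end{equation}
For $i<j$, the Peirce rules give
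\[
B(u,v)_{ij}=\frac{2a_i}{a_i+a_j}\sum_{k=1}^ru_{ik}\circ v_{kj}+\frac{2a_j}{a_i+a_j}\sum_{k=1}^ru_{jk}\circ v_{ki},
\]
while $B(u,v)_{ii}=\sum_k(u_{ik}\circ v_{ik})_{ii}$. Put $U_i^2=\sum_k\|u_{ik}\|^2$ and $V_i^2=\sum_k\|v_{ik}\|^2$. By the Cauchy-Schwarz inequality,
\[
\|B(u,v)_{ij}\|\le2\max\{U_iV_j,U_jV_i\},\qquad\|B(u,v)_{ii}\|\le U_iV_i.
\]
Thus $\|B(u,v)\|^2\le4\sum_iU_i^2\sum_jV_j^2\le16\|u\|^2\|v\|^2$, which is (\ref{bil}).

Write $y=P(e+u)$, $z=P^{-1}(e+v)$ and $\psi=\psi_1(y,z)$. The identity $(y+z-\psi)^2=y^2+z^2+2e$ reads
\[
y\circ z-y\circ\psi-\psi\circ z+\tfrac12\psi\circ\psi=e.
\]
Let $E=(I+P^2)^{-1}$ and $E'=I-E$. Both have norm at most one, and $\psi=PE\Phi=P^{-1}E'\Phi$. Applying $T^{-1}$ to the identity gives
\begin{equation}\label{implicit}
\Phi=u+v+B(u,v)-B(u,E'\Phi)-B(E\Phi,v)+\tfrac12B(E\Phi,E'\Phi).
\end{equation}
By (\ref{bil}),
\[
\|\Phi\|\le\sqrt2s+2s^2+4\sqrt2s\|\Phi\|+2\|\Phi\|^2.
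\]
For $s\le1/100$, the bound $\|\Phi\|\le1/20$ therefore implies $\|\Phi\|\le2s\le1/50$. By continuity from the origin, $\|\Phi\|\le2s$ on the whole ball $s\le1/100$.

Differentiating (\ref{implicit}) in a unit direction $(\dot u,\dot v)$, we get
\begin{align*}
\dot\Phi-\dot u-\dot v={}&B(\dot u,v-E'\Phi)+B(u-E\Phi,\dot v)\\
&-B(u-\tfrac12E\Phi,E'\dot\Phi)-B(E\dot\Phi,v-\tfrac12E'\Phi).
\end{align*}
The right side has norm at most $17s+16s\|\dot\Phi\|$. This gives first $\|\dot\Phi\|\le2$, and then $\|\dot\Phi-\dot u-\dot v\|\le49s$.
\end{proof}

Fix $\eps,\tau,\rho>0$ with $M\eps\le\sqrt\rho$. Write $F=F_{\eps,\tau,\rho}$ and let $w^*$ be its zero. For $w=(x,y,z)$ with $y,z\succ0$, define
\begin{gather*}
H(x,y)=\tau\nabla^2f(x)+\rho I-\nabla_x^2\ip y{g(x)}\succeq\rho I,\\
\|d\|_w^2=\eps^{-2}d_x^TH(x,y)d_x+\|d_y\|_y^2+\|d_z\|_z^2.
\end{gather*}
In particular,
\begin{equation}\label{dx}
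M\|d_x\|\le\eps^{-1}\sqrt\rho\,\|d_x\|\le\|d\|_w.
\end{equation}

\begin{lemma}\label{lem:norm}
If $\|w'-w\|_w\le1/4$, then $y',z'\succ0$ and $\|\cdot\|_{w'}\le\frac43\|\cdot\|_w$.
\end{lemma}
\begin{proof}
For the $y$ and $z$ parts use (\ref{dikin}). For the $x$ part, note that $y'\preceq\frac54y$ and $M\|x'-x\|\le\frac14$. Assumption 1 gives $H(x',y')\preceq\frac54\exp(\frac14)H(x,y)\preceq\frac{16}9H(x,y)$.
\end{proof}

\begin{proposition}\label{prop:newton}
\begin{itemize}
\item[(a)] Let $w^c=(x^c,y^c,z^c)$ satisfy $\psi_\eps(y^c,z^c)=0$ and
\[
\chi:=\frac{\|F_1(w^c)\|}{\eps\sqrt\rho}+\|F_2(w^c)\|_{z^c}\le\frac1{2160}.
\]
Then $\|w^*-w^c\|_{w^c}\le6\chi$.
\item[(b)] If $\|w-w^*\|_{w^*}\le1/360$, then $\D F(w)$ is nonsingular, and $w^+=w-\D F(w)^{-1}F(w)$ satisfies
\[
\|w^+-w^*\|_{w^*}\le540\,\|w-w^*\|_{w^*}^2.
\]
\end{itemize}
\end{proposition}
\begin{proof}
In case (b) put $w^c=w^*$. By Lemma \ref{lem:zero}, $y^c=\eps a$ and $z^c=\eps a^{-1}$ for some $a\succ0$. Let $P=P_a$ and $H=H(x^c,y^c)$. Introduce coordinates $\omega=(\xi,u,v)$ by
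\[
x=x^c+\eps H^{-1/2}\xi,\qquad y=\eps P(e+u),\qquad z=\eps P^{-1}(e+v),
\]
so that $\|\omega\|=\|w-w^c\|_{w^c}$. Put $\tilde f(\xi)=\eps^{-2}(\tau f(x)+\frac\rho2\|x\|^2)$ and $\tilde g(\xi)=\eps^{-1}Pg(x)$. Multiplying the three blocks of $F$ by $\eps^{-1}H^{-1/2}$, $\eps^{-1}P$ and $\eps^{-1}(P+P^{-1})$ gives
\[
\tilde F(\omega)=\begin{bmatrix}\nabla\tilde f(\xi)-\D\tilde g(\xi)^*(e+u)\\ \tilde g(\xi)+P^2(e+u)-(e+v)\\ \Phi(u,v)\end{bmatrix}.
\]
These changes preserve zeros and Newton steps, and $\|\tilde F(0)\|\le\chi$. The Jacobian is
\[
\D\tilde F(\omega)=\begin{bmatrix}W(\xi)-\nabla_\xi^2\ip u{\tilde g(\xi)}&-\D\tilde g(\xi)^*&0\\ \D\tilde g(\xi)&P^2&-I\\0&\D_u\Phi&\D_v\Phi\end{bmatrix},
\]
where $W(\xi)=\nabla^2\tilde f(\xi)-\nabla^2\ip e{\tilde g(\xi)}=H^{-1/2}H(x,y^c)H^{-1/2}$.

We first bound the inverse of $\Lambda=\D\tilde F(0)$. With $G=\D\tilde g(0)$, the equation $\Lambda\omega=b$ reads
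\[
\xi-G^*u=b_1,\qquad G\xi+P^2u-v=b_2,\qquad u+v=b_3.
\]
Pair the first equation with $\xi$ and the sum of the other two with $u$. The terms in $G$ cancel, leaving
\[
\|\xi\|^2+\|u\|^2+\|Pu\|^2=\ip\xi{b_1}+\ip u{b_2+b_3}.
\]
Thus $\|(\xi,u)\|\le\sqrt2\|b\|$ and $\|v\|\le(1+\sqrt2)\|b\|$. So $\Lambda$ is invertible and $\|\Lambda^{-1}\|\le3$.

Next let $s=\|\omega\|\le1/100$. By (\ref{dx}) and Assumption 1, $\exp(-s)I\preceq W(\xi)\preceq\exp(s)I$. Since $-\D^2\tilde g(\xi)[h,h]\in K$,
\[
\|\D^2\tilde g(\xi)[h,h]\|\le-\ip e{\D^2\tilde g(\xi)[h,h]}\le h^TW(\xi)h\le2\|h\|^2.
\]
By polarization, the bilinear map $\D^2\tilde g(\xi)$ has norm at most $2$. Hence each of $W(\xi)-I$, $\nabla_\xi^2\ip u{\tilde g(\xi)}$ and $\D\tilde g(\xi)-G$ has norm at most $2s$. Together with Lemma \ref{lem:FB}, this yields
\begin{equation}\label{lip}
\|\D\tilde F(\omega)-\Lambda\|\le60\|\omega\|\qquad(\|\omega\|\le1/100).
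\end{equation}

For $\|\omega\|\le1/360$ we therefore have $\|I-\Lambda^{-1}\D\tilde F(\omega)\|\le1/2$. So $\omega\mapsto\omega-\Lambda^{-1}\tilde F(\omega)$ is a contraction of the ball $\|\omega\|\le6\chi$ into itself. Its fixed point corresponds to $w^*$ by Proposition \ref{prop:exist}. This proves (a).

In (b) we have $\tilde F(0)=0$ and $\|\D\tilde F(\omega)^{-1}\|\le6$. By (\ref{lip}),
\[
\|\D\tilde F(\omega)\omega-\tilde F(\omega)\|\le\int_0^160(1+t)\|\omega\|^2\,dt=90\|\omega\|^2.
\]
Multiplying the two bounds proves (b).
\end{proof}

The method keeps $\tau$ fixed and decreases $\eps$ and $\rho$ together. It does not test whether Problem (\ref{P}) is feasible.

\medskip\noindent{\bf Algorithm 1} The input consists of $\hat\eps,\tau\in(0,1]$ and $\hat\rho,m>0$ with $M\le m\le\sqrt{\hat\rho}/\hat\eps$. Put $\eta=10^{-6}$ and
\[
\rho(\eps)=\hat\rho+m^2(\eps^2-\hat\eps^2).
\]
Start from $w^0=(0,\eps_0e,\eps_0e)$, where
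\[
\eps_0=1+\frac8\eta\left(\|g(0)\|+\frac{\|\nabla f(0)\|+\|\D g(0)^*e\|}{m}\right).
\]
For $j=0,1,\ldots$, set
\[
\eps_{j+1}=\max\left\{\hat\eps,\ \eps_j\Big(1+\frac{\eta}{\sqrt r+m\|x^j\|}\Big)^{-1/2}\right\},
\]
and obtain $w^{j+1}$ from $w^j$ by one full Newton step for $F_{\eps_{j+1},\tau,\rho(\eps_{j+1})}$.

\begin{theorem}\label{th:alg}
Let $(\hat x,\hat y,\hat z)$ be the zero of $F_{\hat\eps,\tau,\hat\rho}$. Algorithm 1 is well defined. The first index $J$ with $\eps_J=\hat\eps$ satisfies
\[
J\le1+\frac4\eta\big(4\sqrt r+m\|\hat x\|\big)\ln\frac{\eps_0}{\hat\eps},
\]
and $\|x^{J+i}-\hat x\|\le2^{-2^i}\hat\eps/\sqrt{\hat\rho}$ for all $i\ge0$.
\end{theorem}
\begin{proof}
Put $\rho_j=\rho(\eps_j)$. Then $\sqrt{\rho_j}\ge m\eps_j\ge M\eps_j$, so the preceding results apply. Let $w_j^*=(x_j^*,y_j^*,z_j^*)$ be the zero for the parameters $(\eps_j,\tau,\rho_j)$, and let $\|\cdot\|_j$ be the corresponding norm at $w_j^*$. We prove by induction that
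\begin{equation}\label{inv}
\|w^j-w_j^*\|_j\le\eta.
\end{equation}
By (\ref{dx}), this implies $m\|x^j-x_j^*\|\le\eta$.

The point $w^c=w^0$ satisfies the third equation, and the choice of $\eps_0$ gives $\chi\le\eta/8$. Proposition \ref{prop:newton}(a) and Lemma \ref{lem:norm} give (\ref{inv}) for $j=0$.

Assume (\ref{inv}) for $j$, and put $\alpha=\eps_j^2/\eps_{j+1}^2-1$. Then $0\le\alpha\le\eta/(\sqrt r+m\|x^j\|)$. Consider
\[
w^c=\big(x_j^*,\ y_j^*,\ z_j^*/(1+\alpha)\big).
\]
For the parameters $(\eps_{j+1},\tau,\rho_{j+1})$ we have
\[
F_1(w^c)=-\alpha m^2\eps_{j+1}^2x_j^*,\qquad F_2(w^c)=\alpha z^c,\qquad F_3(w^c)=0.
\]
Thus $\chi\le\alpha(m\|x_j^*\|+\sqrt r)\le2\eta$, and Proposition \ref{prop:newton}(a) gives $\|w_{j+1}^*-w^c\|_{w^c}\le12\eta$. Since $\rho_{j+1}\le\rho_j$, the norm at $w^c$ for the new parameters is at most $(1+\alpha)\|\cdot\|_j$. Hence
\[
\|w^j-w^c\|_{w^c}\le(1+\alpha)\eta+\alpha\sqrt r\le3\eta.
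\]
Lemma \ref{lem:norm} now gives $\|w^j-w_{j+1}^*\|_{j+1}\le20\eta$. By Proposition \ref{prop:newton}(b), the Newton step exists and leaves an error of at most $540(20\eta)^2\le\eta$. This proves (\ref{inv}).

To count the steps, we bound $x_j^*$. Apply (\ref{basic}) at $w_j^*$ with $(u,s)=(\hat x,\hat y)$, apply it again with the two points exchanged, and add. Since $\nabla f$ is monotone,
\[
(\rho_j\|x_j^*\|-\hat\rho\|\hat x\|)(\|x_j^*\|-\|\hat x\|)\le\ip{\rho_jx_j^*-\hat\rho\hat x}{x_j^*-\hat x}\le2r\eps_j^2.
\]
As $\rho_j\ge\hat\rho$, we get $\rho_j[\|x_j^*\|-\|\hat x\|]_+^2\le2r\eps_j^2$, and so $m\|x_j^*\|\le m\|\hat x\|+\sqrt{2r}$. Consequently
\[
\sqrt r+m\|x^j\|\le4\sqrt r+m\|\hat x\|.
\]
Since $\ln(1+t)\ge t/2$ on $[0,1]$, each step with $\eps_{j+1}>\hat\eps$ decreases $\ln\eps_j$ by at least $\eta/(4(4\sqrt r+m\|\hat x\|))$. This gives the bound on $J$.

From index $J$ on, the parameters are constant. By Proposition \ref{prop:newton}(b), the error in the norm $\|\cdot\|_J$ after $i$ further steps is at most $(540\eta)^{2^i}$. The last claim follows from (\ref{dx}).
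\end{proof}

We now combine this with Sections 2 and 3. The first bound involves no Slater point, multiplier or error bound constant.

\begin{theorem}\label{th:weak}{\bf (Iteration complexity)}
Suppose that $X^*$ contains a point of norm at most $R$, where $R\ge1$. Let $L\ge\max\{r,R,M,\|g(0)\|\}$ bound $\|\nabla f\|$ and $\|\D g\|$ on the ball $\|x\|\le3R$. Given $\delta\in(0,1/2]$, append the constraint $R^2-\|x\|^2\ge0$ to (\ref{P}), put $t=\delta/(4L^2)$, and run Algorithm 1 with
\[
\hat\eps=\tau=t^3,\qquad\hat\rho=t^4,\qquad m=\max\{M,1/R\}.
\]
Then $J=O\big((\sqrt r+MR)\ln(L/\delta)\big)$, with an absolute constant, and
\begin{equation}\label{weak}
f(x^J)\le f^*+\delta,\qquad\dist(g(x^J),K)\le\min_x\dist(g(x),K)+\delta,\qquad\|x^J\|\le3R.
\end{equation}
If $f,g$ are real analytic, then also $\dist(x^J,X^*)\le C\delta^\beta$, with $C,\beta>0$ independent of $\delta$.
\end{theorem}
\begin{proof}
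The enlarged problem has rank $r+1$ and satisfies Assumption 1 with the same $M$. The input is admissible because $m\le L\le1/t$. The enlarged violation measure is
\[
\theta'(x)=\theta(x)+\tfrac12[\|x\|^2-R^2]_+^2.
\]
Its minimum is $\theta^*$, attained at any $u\in X^*$ with $\|u\|\le R$. For such $u$, inequality (\ref{Gam}) with $\sigma=t$ gives
\[
f(\hat x)-f^*+\frac t2\|\hat x-u\|^2+\frac{\theta'(\hat x)-\theta^*}{t^3}\le\frac t2R^2+(r+1)t^3\le tL^2.
\]
So $f(\hat x)\le f^*+\delta/4$. Since $\|\nabla f(u)\|\le L$, convexity gives $f(\hat x)-f^*+\frac t2\|\hat x-u\|^2\ge-L^2/(2t)$. Hence $\theta'(\hat x)-\theta^*\le t^2L^2$. This implies $\|\hat x\|\le2R$ and $\dist(g(\hat x),K)\le\|\bar y\|+\delta/2$.

Theorem \ref{th:alg} gives $\|x^J-\hat x\|\le t$, and (\ref{weak}) follows because $Lt\le\delta/4$. The bound on $J$ follows from $m\|\hat x\|\le2+2MR$ and $\eps_0=O(L^3)$. For the last claim, apply (L1) with $h_1=[f-f^*]_++\theta-\theta^*$ on the ball of radius $3R$.
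\end{proof}

If no bound on a solution is available, the method still approximates $x^\dagger$.

\begin{theorem}\label{th:strong}
Let $f,g$ be real analytic and $X^*\ne\emptyset$. Let $\kappa(t)\ge3$ tend to infinity, however slowly, as $t\searrow0$. Run Algorithm 1 with $\hat\eps=\tau=t^{\kappa(t)}$, $\hat\rho=t\tau$ and $m=\max\{M,t\}$. There are $C,\gamma>0$ such that, for all sufficiently small $t$,
\[
\|x^J-x^\dagger\|\le Ct^\gamma,\qquad J=O\big((\sqrt r+M\|x^\dagger\|)\,\kappa(t)\ln(1/t)\big),
\]
with an absolute constant in the second bound. If $K=\R^r_+$, the same holds with $\kappa(t)\equiv3$.
\end{theorem}
\begin{proof}
We have $\hat\eps/\sqrt{\hat\rho}\le t$, so the input is admissible for small $t$, and $\|x^J-\hat x\|\le t$. Theorem \ref{th:whole}(iii) with $\sigma=t$, or part (ii) in the last case, gives $\|\hat x-x^\dagger\|=O(t^\gamma)$ for some $\gamma\in(0,1]$. For small $t$ it follows that $m\|\hat x\|\le1+M\|x^\dagger\|$. Also $\eps_0\le t^{-2}$ for small $t$. Now apply Theorem \ref{th:alg}.
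\end{proof}

\begin{remark}
For quadratic data and known $R$, polynomial bounds for (\ref{weak}) can also be obtained by applying barrier methods \cite{NN} to a penalized problem. To our knowledge, two features of Theorem \ref{th:alg} are new. It gives a polynomial bound for the unmodified Fischer-Burmeister Newton step on general symmetric cones, and it admits nonlinear conic constraints with $M>0$ without a barrier for their graph. Compared with \cite{DDLZ}, it needs neither linear data nor primal or dual feasibility.
\end{remark}

\section{Discussions}

Placing the objective inside the smoothing system strengthens the L-stationarity theorem of \cite{DZ} to global optimality for convex problems. The same system serves feasible and infeasible problems over every symmetric cone. For analytic data, its solutions converge to the least-norm solution as soon as a solution exists. Under Assumption 1 they can be computed with a number of linear systems that is logarithmic in the final parameters.

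The results have several limits. Graph-convexity of the constraints is used throughout, and only Theorem \ref{th:outer} among the convergence results allows a nonconvex objective. The iteration bounds assume exact arithmetic, and the constant $\eta$ was chosen to keep the proof short, with no regard to practical speed. The exponents in the distance estimates depend on the problem and may be very small. It remains to be seen whether a long-step version retains a comparable bound, and whether the analysis extends to nonsymmetric cones.

\end{document}
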